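# The Optimal Number of Ratio Tests for Exact Non-negative FastICA Is n − 1

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yuan and Oja bounded by $n(n-1)/2$ the number of steps in which their non-negative FastICA algorithm finds $n$ independent well-grounded sources, given exact expectations. Each step combines FastICA averages with one minimum-ratio test. It is shown here that, in the same setting, $n-1$ steps suffice from a random start, and that this is optimal in the worst case. The lower bound holds for randomized algorithms that may also use any finite number of exact averages $E\{z\,g(w^Tz)\}$, with adaptively chosen vectors $w$ and Borel nonlinearities $g$ of a fixed polynomial order of growth. For suitable light-tailed sources, such an algorithm needs $k$ ratio tests to find $k<n$ sources exactly. In particular, the averages alone find none.

## 1 The Exact Non-negative ICA Problem

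In non-negative ICA one observes a linear mixture of independent unit-variance sources $s_1,\dots,s_n\ge0$, where $n\ge2$. The sources are *well-grounded*: zero belongs to the support of each. Whitening without centering gives

$$z=Us,\qquad U=(u_1,\dots,u_n)\ \text{orthogonal}.$$

The mean $\bar z=E\{z\}$ is known, and the task is to find the source directions $u_i$. The support of $z$ generates the convex cone $K=U\mathbb R^n_+$, whose edges are these directions.

Plumbley [9] showed that any rotation which makes $z$ non-negative recovers the sources. Gradient methods [8] search for this rotation by an infinite iteration, as does classical FastICA [5]. Yuan and Oja [11] obtained a different kind of guarantee. They added to FastICA a control parameter computed by a ratio test, and derived *exact* recovery within $n(n-1)/2$ steps.

This raises two questions. How many steps are necessary? And could a better use of the FastICA averages replace the ratio test, which is the expensive part of a step?

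We show that, with exact expectations, the optimal worst-case number of ratio tests is $n-1$, however many averages of a fixed polynomial order of growth are used. The upper bound is the easier half. Pure-sample methods [6, 7] already extract one extreme data vector per scan. Our algorithm needs only the scalar value of each test, because the iterates leading to the first source contain all the others.

The main result is the lower bound. The lower bounds for ICA and related problems that we know concern the sample size [2] or expectations known only up to a tolerance [3]. They do not apply to exact expectations, where a single real number could in principle encode the whole solution. We borrow Gaussian moment matching from [3] to deal with polynomial nonlinearities. For all other nonlinearities we use a variant of the generalized Levi-Civita equation studied by Almira and Shulman [1].

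## 2 The Non-negative FastICA Algorithm

With $g_-(y)=\max(0,-y)$, the update of [11] is

$$w\leftarrow E\{(z-\bar z)g_-(w^Tz)\}-\mu E\{g_-'(w^Tz)\}w. \tag{1}$$

The parameter $\mu$ is the minimum of a ratio $d^Tz/w^Tz$ over a face of $K$, where $d$ is formed from the averages in (1). Before the update, the algorithm tests the sign of $w^Tz$ and may compute a null space. It is thus built from four operations.

* **Average.** Given $w$ and a Borel function $g$ with $g(y)/(1+|y|)^{D-1}$ bounded, return $E\{g(w^Tz)\}$ and $E\{z\,g(w^Tz)\}$.
* **Sign test.** Given $w$, report whether $w^Tz\ge0$ on $K$.
* **Null space.** Given $w$, return the orthogonal projector onto the span of those $u_i$ with $w^Tu_i=0$.
* **Ratio test.** Given $d$ and $w$, return the least ratio $d^Tu_i/w^Tu_i$ among the edges of a specified face that have $w^Tu_i\ne0$.

The integer $D\ge2$ is arbitrary but fixed. The choice $D=2$ covers $g_-$, $g_-'$, tanh and the Gaussian nonlinearity, and $D=4$ also covers the cube. Each step of [11] makes one ratio test.

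The face in [11] is specified through the unit vector in $K$ that maximizes $w^Tz$, which is not used otherwise. To see what reading that vector would gain, we also consider a fifth operation.

* **Projection.** Given $w$, return the nearest point of $K$, namely $\sum_i\max(0,w^Tu_i)u_i$.

An *algorithm* chooses each operation, or halts with a finite list of vectors, by a Borel rule depending on $\bar z$, a random seed and all earlier answers. In particular, $g(y)$ is jointly Borel in $y$ and this history. Computation and memory are unrestricted. The algorithm *finds* $u_i$ if its list contains a nonzero multiple of $u_i$.

## 3 The Shortened Algorithm and Its Optimality

The algorithm in Table 1 keeps the mechanism of [11]: in source coordinates, an average preserves zeros and a ratio test creates a new one. There are two changes. An exponential nonlinearity lets us rule out ties and vanishing updates, and one orthogonalization replaces deflation.

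**Table 1.** Non-negative FastICA with $n-1$ steps. Here $g(y)=e^{-|y|}$.

1. Set $w_0=\bar z$ and $k=1$. Draw $d_1$ from any density on $\mathbb R^n$.
2. Compute $\mu_k=\min\{d_k^Tz/w_{k-1}^Tz:\ z\in K,\ w_{k-1}^Tz>0\}$.
3. Set $w_k=d_k-\mu_kw_{k-1}$. If $k=n-1$, go to step 5.
4. Set $d_{k+1}=\bar z-E\{z\,g(w_k^Tz)\}/E\{g(w_k^Tz)\}$. Increase $k$ by one and go to step 2.
5. Apply Gram–Schmidt orthonormalization to $w_{n-1},\dots,w_0$, in this order.

**Theorem 1.** *For all independent non-negative well-grounded unit-variance sources, the algorithm in Table 1 returns a permutation of $u_1,\dots,u_n$ with probability one. It uses $n-1$ ratio tests and $n-2$ averages.*

**Theorem 2.** *For all $n,D\ge2$ there is a probability distribution on non-negative ICA instances, whose source densities have exponentially decaying tails, such that the following holds almost surely for each algorithm. Suppose that it halts after $R$ ratio tests, $P$ projections and finitely many other operations.*

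*(a) If $P=0$ and it finds $k\le n-1$ source directions, then $R\ge k$.*

*(b) If it finds all source directions, then $R+2^P\ge n$.*

*Conversely, if $R+2^P\ge n$, then $R$ ratio tests and $P$ projections, together with sign tests and null spaces, suffice for every instance.*

With the four operations of [11], the count $n-1$ is therefore optimal. We prove (a) and (b) with stronger operations than those defined above. A sign test may ask any Borel yes/no question about the instance. A ratio test may return an entire column $u_i$, selected by any Borel rule depending on the instance and the history.

## 4 Analysis

### 4.1 The Proof of Theorem 1

Put $q=U^Tw$, so that $w^Tz=q^Ts$, and let $m_i=E\{s_i\}>0$. For $x\ge0$ define

$$f_i(x)=m_i-\frac{E\{s_ie^{-xs_i}\}}{E\{e^{-xs_i}\}}.$$

This function is continuous, vanishes at zero, and is analytic for $x>0$. Its derivative is the variance of a tilted source, so $0<f_i(x)\le m_i$ for $x>0$. Hence $r_i(x)=f_i(x)/x$ and $f_i'$ are both non-constant, and by analyticity their level sets are countable. If $q\ge0$, independence shows that step 4 produces the vector with source coordinates $f_i(q_i)$.

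We claim that $q(k)=U^Tw_k$ is almost surely non-negative with exactly $n-k$ positive entries. We also claim that for $k\ge1$ its law, restricted to each possible support $S$, has a density on $\mathbb R^S$.

We have $q(0)=m$, and $\delta=U^Td_1$ has a density. The ratios $\delta_i/m_i$ are almost surely distinct. If the smallest has index $j$, then $q(1)_i=\delta_i-m_i\delta_j/m_j$. This proves the claims for $k=1$.

Now let $q=q(k)$ have support $S$, where $1\le k\le n-2$. Since $f_i(0)=0$, the next test returns $\min_{i\in S}r_i(q_i)$. Almost surely the minimum is attained at a single index $j$. Then

$$q(k+1)_i=f_i(q_i)-r_j(q_j)q_i$$

is positive on $S\setminus\{j\}$ and zero elsewhere. The smooth map $q_S\mapsto(q(k+1)_{S\setminus\{j\}},q_j)$ has Jacobian $\pm\prod_{i\in S\setminus\{j\}}(f_i'(q_i)-r_j(q_j))$. This is nonzero almost everywhere, so the map preserves absolute continuity. The claims follow.

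Thus $w_{n-1}$ is a positive multiple of one $u_i$, and each earlier iterate involves exactly one further $u_i$, with a positive coefficient. Gram–Schmidt extracts these vectors in turn. ∎

### 4.2 The Hard Sources

We may assume $D\ge3$, since increasing $D$ only admits more algorithms. Write $L_h(\zeta)=\int_0^\infty e^{-\zeta t}h(t)\,dt$.

**Lemma 1.** *There is a positive continuous density $p$ on $(0,\infty)$, with an exponentially decaying tail, whose moments up to order $D$ are those of a Gaussian $\mathcal N(M,1)$, and for which $L_p$ is rational with no zeros in $\operatorname{Re}\zeta\ge0$.*

*Proof.* For $\rho$ in the open first quadrant of $\mathbb C$, put $\sigma(\rho)=(2\operatorname{Re}\rho^k)_{k=3}^D$. Every nonzero linear functional of $\sigma(\rho)$ takes both signs, because its lowest-order term does so near $\rho=0$. This has two consequences.

First, finitely many values of $\sigma$ positively span $\mathbb R^{D-2}$. Rounding the coefficients shows that every point is within a fixed distance $C$ of a finite sum of values of $\sigma$.

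Second, the ranges of the differentials of $\sigma$ span $\mathbb R^{D-2}$. Some finite sum $\sum_j\sigma(\rho_j)$ therefore has a surjective differential, and covers a ball as the tuple $(\rho_j)$ ranges over a compact set. Adding copies of this sum makes the radius exceed $C+1$. Adding fixed terms then moves the center to within $C$ of the origin.

Hence there is a compact set of tuples $(\rho_1,\dots,\rho_J)$ whose sums $\sum_j\sigma(\rho_j)$ cover the unit ball. For these tuples, the polynomials

$$Q(\zeta)=\prod_{j=1}^J(1+\rho_j\zeta)(1+\bar\rho_j\zeta)$$

have bounded coefficients and have all their zeros in $\operatorname{Re}\zeta<0$. They satisfy $Q(x)\ge c(1+|x|)^{2J}$ on $\mathbb R$, with a common $c>0$.

Let $\gamma(t)\propto t^{N-1}e^{-\beta t}$ be the gamma density with a large integer $N$ and $\beta=N^{2/5}$. Since $N\beta^{-k}\to0$ for $k\ge3$, we can choose a tuple with

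$$\textstyle\sum_j2\operatorname{Re}\rho_j^k=N\beta^{-k},\qquad 3\le k\le D. \tag{2}$$

Put $p=Q(d/dt)\gamma$ and $\omega=\gamma'/\gamma=(N-1)/t-\beta$. For $j\ge1$,

$$|\omega^{(j)}|=\frac{j!\,(\omega+\beta)^{j+1}}{(N-1)^j}\le j!\Big(\frac{\beta^2}{N-1}\Big)^j(1+|\omega|)^{j+1}.$$

As $\beta^2/N\to0$, repeated differentiation gives $\gamma^{(k)}/\gamma=\omega^k+o(1)(1+|\omega|)^k$, uniformly in $t$. Therefore $p/\gamma=Q(\omega)+o(1)(1+|\omega|)^{2J}>0$ for large $N$.

For $N>2J$, integration by parts gives $L_p(\zeta)=Q(\zeta)(1+\zeta/\beta)^{-N}$. So $p$ is a density, and by (2) its cumulants of orders $3,\dots,D$ vanish. Rescale it to unit variance. ∎

We now perturb $p$. The norm

$$\|h\|_*=\sup_{t>0}|h/p|+\sup_{\operatorname{Re}\zeta\ge0}|L_h/L_p|$$

is finite on $C_c^\infty(0,\infty)$, since for such $h$ the transform $L_h$ decays faster than any power in the half-plane.

Choose test functions dual to $1,t,\dots,t^D$. Adding small multiples of them to $p$ gives, for $m$ in an interval $|m-M|<\varepsilon$, a continuous family $p^m$ with the moments of $\mathcal N(m,1)$ of orders $0,\dots,D$ and with $\|p^m-p\|_*\le1/4$.

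Next take a dense sequence of test functions. Let $h_1,h_2,\dots$ be their $(D+1)$st derivatives, scaled by positive constants so that $\sum_l\|h_l\|_*\le1/4$. Then:

(∗) A locally integrable function on $(0,\infty)$ is orthogonal to every $h_l$ if and only if it is a polynomial of degree at most $D$.

Here and below, equalities of functions are understood almost everywhere.

Fix $\bar z=(M,\dots,M)^T$. Draw $U$ from Haar measure, conditioned on $m_i=u_i^T\bar z$ satisfying $|m_i-M|<\varepsilon$ for all $i$. Independently draw i.i.d. variables $\theta_{il}$ uniform on $[-1,1]$, and give $s_i$ the density

$$p_i=p^{m_i}+\sum_l\theta_{il}h_l. \tag{3}$$

Then $p/2\le p_i\le3p/2$, so the sources are well-grounded and light-tailed. Each $L_{p_i}$ is free of zeros in $\operatorname{Re}\zeta\ge0$. All moments of $z$ up to order $D$ are those of $\mathcal N(\bar z,I)$, whatever $U$ and $\theta$ may be.

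### 4.3 Averages of Two Sources

In this subsection $n=2$. The mean $\bar z$ is any fixed vector for which the set of $U$ with $|u_i^T\bar z-M|<\varepsilon$ is nonempty. The matrix $U$ is Haar distributed on that set, and the densities are given by (3).

Call a Borel function *admissible* if

$$\varphi(z)=a(w^Tz)+(v^Tz)\,b(w^Tz),\qquad|\varphi(z)|\le C(1+\|z\|)^D,$$

for some orthonormal pair $w,v$ and some $C$. The functions $a$ and $b$ then have polynomial growth. Every component of an average is the expectation of an admissible function.

Fix admissible $\varphi_1,\dots,\varphi_t$. For $c\in\mathbb R^t$, group parallel directions to write

$$\varphi_c(z)=\sum_kc_k\varphi_k(z)=\sum_{j=1}^J\big[a_j(w_j^Tz)+(v_j^Tz)\,b_j(w_j^Tz)\big].$$

The $w_j$ are pairwise non-parallel, and $a_j,b_j$ depend linearly on $c$. Put $\Phi_c(U,\theta)=E\{\varphi_c(z)\}$.

A *cell* is the set of allowed $U$ for which all $w_j^Tu_i$ have prescribed nonzero signs. The range $I_j$ of $w_j^Tz$ on the interior of $K$ is a half-line or the whole line, and depends only on the cell.

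An *exponential polynomial* is a finite sum of polynomials times complex exponentials. The next lemma adapts the result of [1] to a quadrant and to linear prefactors. The proof uses Wilson's classical elimination method, as does that of [1].

**Lemma 2.** *Let $U$ lie in a cell. If the infinite matrix*

$$B_{kl}(c)=\iint\varphi_c(Us)\,h_k(s_1)h_l(s_2)\,ds_1ds_2$$

*has finite rank, then every $a_j$ and $b_j$ is an exponential polynomial on $I_j$.*

*Proof.* Say that a distribution $F$ on the open quadrant has finite rank if its slices $F_\chi=\int F(\cdot,s_2)\chi(s_2)\,ds_2$, for test functions $\chi$, span a finite-dimensional space. Sums and derivatives preserve this property, and exponential polynomials in two variables have it.

The function $F(s)=\varphi_c(Us)$ has finite rank. Indeed, by the hypothesis and (∗), the functions $\int F(s_1,\cdot)h_k(s_1)\,ds_1$ span a finite-dimensional space. The test functions $\chi$ orthogonal to this space have finite codimension. For each of them, (∗) shows that $F_\chi$ is a polynomial of degree at most $D$.

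Next, suppose that $G(s)=\psi(q^Ts)$ has finite rank, where $\psi$ is a distribution and $q_1q_2\ne0$. Since $\partial G/\partial s_1=(q_1/q_2)\,\partial G/\partial s_2$, the space of slices is invariant under differentiation. By the Cayley–Hamilton theorem, a nonzero polynomial in $\partial/\partial s_1$ annihilates $G$. So $\psi$ solves a linear differential equation with constant coefficients on the range of $q^Ts$, and is an exponential polynomial there.

Let $\partial_j$ denote differentiation along $v_j$. The operator $\partial_k^2$ kills the $k$th summand of $\varphi_c$. For $k\ne j$, the operator $\partial_k$ acts on functions of $w_j^Tz$ as a nonzero multiple of the derivative. Applying $\partial_j\prod_{k\ne j}\partial_k^2$ therefore leaves a nonzero multiple of $b_j^{(2J-2)}(w_j^Tz)$. By the preceding paragraph, $b_j$ is an exponential polynomial on $I_j$. Subtract all the terms involving the $b_j$, and apply $\prod_{k\ne j}\partial_k$ to reach the same conclusion for $a_j$. ∎

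The following lemma says that every non-constant combination of averages is sensitive to the source densities. It allows finitely many coordinates of $\theta$ to be arbitrary, which is what we need to handle adaptive queries.

**Lemma 3.** *Fix a cell and a finite set $H$ of coordinates of $\theta$. For almost every $U$ in the cell and almost every $\theta_{H^c}$, the following holds for all $\theta_H$ and all $c$. If every $\partial\Phi_c/\partial\theta_{il}$ vanishes at $(U,\theta)$, then $\Phi_c$ takes a single value on all instances whose rotation lies in the cell.*

*Proof.* Let $\mathcal E\subseteq\mathbb R^t$ be the subspace of those $c$ for which all $a_j,b_j$ are exponential polynomials on $I_j$. It depends only on the cell.

*A. The case $c\notin\mathcal E$.* Fix $U$. By (3),

$$\partial\Phi_c/\partial\theta_{1k}=e_k(c)+\sum_lB_{kl}(c)\theta_{2l}, \tag{4}$$

where $e_k$ and $B_{kl}$ are linear in $c$. By Lemma 2, $B(c)$ has infinite rank. It therefore has a nonzero minor of order $N=t+|H|+1$ whose columns correspond to coordinates outside $H$.

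Fix the rows and columns of such a minor. Fix also all coordinates of $\theta$ other than these $N$ and those in $H$. If (4) vanishes on the chosen rows and the minor is nonzero, Cramer's rule expresses the $N$ coordinates as a rational function of $(c,\theta_H)$. This function has $N-1$ variables, so its image is a null set.

There are countably many choices of minor. By Fubini's theorem, for almost every $\theta_{H^c}$ there is no pair $(c,\theta_H)$ with $c\notin\mathcal E$ for which all the derivatives vanish. The exceptional sets here and in Proposition 1 are projections of Borel sets, so they are measurable in the completed product measure.

*B. The case $c\in\mathcal E$.* On $K$ we can write

$$\varphi_c(z)=\pi_0(z)+\sum_{\xi\in\Lambda}\pi_\xi(z)e^{-\xi^Tz}, \tag{5}$$

with polynomials that do not depend on $U$ within the cell. Here $\Lambda$ is a finite set of nonzero complex multiples of the $w_j$. By taking a basis of $\mathcal E$, we choose it independently of $c$. Polynomial growth forces $\operatorname{Re}\xi^Tu_i\ge0$. After discarding a null set of $U$, the numbers $\xi^Tu_i$, $\xi\in\Lambda\cup\{0\}$, are distinct for each $i$.

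Suppose that all the derivatives vanish. By (∗), $\int\varphi_c(Us)p_2(s_2)\,ds_2$ is a polynomial in $s_1$. Since the exponents are distinct, each $\xi\in\Lambda$ satisfies

$$\int\pi_\xi(Us)\,e^{-(\xi^Tu_2)s_2}p_2(s_2)\,ds_2=0\quad\text{for all }s_1.$$

Suppose that $\pi_\xi\ne0$, and let $\pi^*$ be its homogeneous part of top degree $d$. The coefficient of $s_1^d$ on the left is $\pi^*(u_1)L_{p_2}(\xi^Tu_2)$. The second factor is nonzero, so $\pi^*(u_1)=0$. In the same way $\pi^*(u_2)=0$.

However, $\xi$ is a multiple of only one $w_j$. By admissibility, $\pi^*$ is either a nonzero constant or $(w_j^Tz)^{d-1}$ times a nonzero linear form. As $w_j^Tu_i\ne0$, it cannot vanish at both $u_1$ and $u_2$.

Thus (5) reduces to $\varphi_c=\pi_0$, on the cone of every $U$ in the cell. The growth bound gives $\deg\pi_0\le D$. Hence $\Phi_c$ always equals the expectation of $\pi_0$ under $\mathcal N(\bar z,I)$. ∎

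**Proposition 1.** *Let an algorithm adaptively request expectations of admissible functions. Almost surely, no nonzero vector that it names after finitely many requests is orthogonal to $u_1$ or $u_2$.*

*Proof.* We add some discrete information to the history and maintain the following invariant. For almost every history there are a sublist of $t$ past requests, with expectation map $\Phi$ and answers $\alpha\in\mathbb R^t$, and a set $H$ of $t$ coordinates, such that under the conditional law of the instance:

1. $(U,\theta_{H^c})$ is absolutely continuous with respect to its original law;
2. almost surely $\Phi(U,\theta)=\alpha$ and $\partial\Phi/\partial\theta_H$ is invertible.

Initially this holds with $t=0$. Let $\Psi(U,\theta)$ be the next requested expectation. First reveal the cell of $U$ for these $t+1$ functions. Also reveal the first coordinate $e\notin H$, in a fixed enumeration, for which $\partial(\Phi,\Psi)/\partial\theta_{H\cup\{e\}}$ is invertible, or the fact that none exists. There are countably many outcomes, so conditioning on them preserves both properties.

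*A. No such coordinate exists.* Then the matrix of all $\theta$-derivatives of $(\Phi,\Psi)$ has rank $t$. By property 2, some combination $\Psi-c^T\Phi$ has all its derivatives zero. By property 1 and Lemma 3, there is a combination of this form that is constant on the cell. The new answer is therefore determined by the history, and the conditional law does not change.

*B. The coordinate $e$ exists.* Put $H'=H\cup\{e\}$, fix $U$ and $\theta_{H'^c}$, and let $Z\subset\mathbb R$ be a null set. The map $\theta_{H'}\mapsto(\Phi,\Psi)$ is polynomial. Its regular points are covered by countably many open sets on which it has a smooth inverse. At regular points with $\Phi=\alpha$ and $\Psi\in Z$, the coordinate $\theta_e$ thus lies in a countable union of smooth images of subsets of $Z$. This union is a null subset of $\mathbb R$.

By Fubini's theorem and property 1, the law of $(U,\theta_{H'^c},\Psi)$ is absolutely continuous with respect to the original law of $(U,\theta_{H'^c})$ times Lebesgue measure. Conditioning on the answer $\Psi$ now gives both properties for $(\Phi,\Psi)$ and $H'$.

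After any number of requests, $U$ therefore has a conditional density. A nonzero vector determined by the history is orthogonal to one of its columns with probability zero. ∎

### 4.4 The Proof of Theorem 2

Use the random instance of Section 4.2. By Fubini's theorem we may fix the seed of the algorithm.

Call a pair $\{i,j\}$ *untouched* in a run if no ratio test returns $u_i$ or $u_j$, and no projection is requested with $(w^Tu_i)(w^Tu_j)<0$. Call a vector *critical* for the pair if it is orthogonal to exactly one of $u_i,u_j$. We claim that the following event has probability zero: the pair is untouched, and a critical vector occurs as an output or as the argument of a null space or a projection.

Condition on all other columns of $U$ and on their parameters $\theta_{l\cdot}$. This fixes the plane $V$ spanned by $u_i,u_j$. In an orthonormal basis of $V$, the remaining instance is distributed as in Section 4.3. Write $z=z_V+z'$, where $z'$ is independent of $z_V$ and has a known law. Integrating out $z'$ turns the integrands of an average into

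$$G(w^Tz_V)\qquad\text{and}\qquad z_VG(w^Tz_V)+G_1(w^Tz_V),$$

where $G(y)=E\{g(y+w^Tz')\}$ and $G_1(y)=E\{z'g(y+w^Tz')\}$. All their components are admissible on $V$.

Now record the discrete data of the run before its first critical vector. These are the number of operations, the yes/no answers, the indices returned by ratio tests, and the signs of $w^Tu_i$ and $w^Tu_j$ at each null space or projection. There are countably many possible records.

On the event in question, the record and the known columns determine every answer up to that time other than the averages:

* A ratio test returns a known column.
* A null space contains $V$ or is orthogonal to it.
* The $V$-component of a projection is either zero or the $V$-component of $w$.

Each fixed record thus defines a two-source algorithm that requests only admissible expectations. Whenever the record is correct, this algorithm computes the critical vector, whose $V$-component is nonzero and orthogonal to $u_i$ or $u_j$. By Proposition 1 this has probability zero. Summing over records proves the claim.

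A nonzero multiple of $u_i$ is critical. Hence, almost surely, no member of an untouched pair is found.

For (a), suppose that $P=0$ and $R<k\le n-1$. Some direction $u_i$ that was found was not returned by a ratio test. Since $R\le n-2$, some other $u_j$ was not returned either. The pair is untouched, a contradiction.

For (b), label each unreturned index $i$ by the $P$ bits recording whether $w^Tu_i>0$ at each projection. If $n-R>2^P$, two labels coincide, and that pair is untouched.

For the converse, we first note that finitely many sign tests determine the columns of $U$, up to order, with error less than $1/n$. To see this, test the vectors of a dense sequence. If no initial segment sufficed, compactness would give two sequences of orthogonal matrices that agree on longer and longer segments but whose limits have different cones. Some test vector is interior to one limit cone and exterior to the other. Since these cones are self-dual, that vector eventually distinguishes the two sequences, a contradiction.

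Signed sums of the approximate columns now give vectors with any prescribed strict signs in source coordinates. Choose $d$ with only its $i$th coordinate negative. The ratio test of $d$ against $\bar z$ has its unique minimum $\mu$ at $u_i$, and the null space operation on $d-\mu\bar z$ gives the line through $u_i$. Obtain $\min(R,n)$ directions in this way.

Give the remaining directions distinct labels of $P$ bits. For each bit, project a vector whose signs on these directions follow that bit, and apply the null space operation to the result. Within the orthogonal complement of the known directions, intersections of these subspaces and their orthogonal complements isolate every remaining line. The condition $u_i^T\bar z>0$ fixes the signs. ∎

## 5 Examples

Take three unit exponential sources, for which $f_i(x)=x/(1+x)$, and work in source coordinates. We have $q(0)=(1,1,1)$. The initial vector $(1,2,4)$ gives $\mu_1=1$ and $q(1)=(0,1,3)$. The average gives $(0,\tfrac12,\tfrac34)$, so $\mu_2=\tfrac14$ and $q(2)=(0,\tfrac14,0)$. Gram–Schmidt returns $u_2,u_3,u_1$ after two steps.

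Two further examples mark the limits of Theorem 2. First, it is a worst-case bound. If all sources have finite nonzero kurtosis, finitely many cubic averages determine the fourth cumulant tensor, and hence the source directions.

Second, it depends on the FastICA form of the averages. Suppose that the matrix $E\{zz^Te^{-w^Tz}\}$ were also available for $w$ inside $K$. One could then form the tilted covariance $U\operatorname{diag}(f_i'(q_i))U^T$, as in the methods of Yeredor [10] and of Goyal, Vempala and Xiao [4]. Its eigenvalues are distinct for almost every such $w$, so its eigenvectors give the sources without a ratio test. This is the point at which part B of Lemma 3 would fail: a nonzero quadratic form can vanish on both source axes, whereas a nonzero linear form cannot.

Like the analysis in [11], all the results above concern exact recovery from exact expectations. They do not bound the cost of approximate recovery from a finite sample.
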